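# How Far Can Variable Fixing Go? Nearly Tight Bounds on Scenario Branching for Wasserstein Chance Constrained Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Jiang and Xie accelerate the mixed-integer formulation of type 1−Wasserstein chance constrained programs by variable fixing, optimality cuts, and coefficient strengthening. We determine how much these techniques can shrink a tree that branches on the scenario variables. Consider a single chance constraint with $N$ scenarios, a fixed risk level, and a fixed number $n\ge2$ of continuous decisions. If each scenario is convexified once, at the root, the smallest tree has $2^{\Theta(N)}$ leaves in the worst case. If convexification is repeated at every node, the worst case is $\exp(N^{(n-1)/(n+1)})$, up to a polylogarithmic factor in the exponent. Both lower bounds hold when the optimal value is known and all cuts from any fixed number of probing rounds are free. Regular chance constraints, in contrast, always admit quasi-polynomial trees in fixed dimension. On Gaussian data with a small fixed radius, the strengthened big-M formulation without probing cuts also needs exponential trees with high probability. There, one extra linear inequality per scenario makes the tree polynomial.

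*Key words*: Chance Constraint; Distributionally Robust; Variable Fixing; Branch-and-Bound

---

## 1. Introduction

We study the Distributionally Robust Chance Constrained Program (DRCCP)

$$v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb P\in\mathcal P_1}\mathbb P\big\{a_i(x)^\top\tilde\xi\le b_i(x),\ \forall i\in[I]\big\}\ge1-\varepsilon\Big\}.\tag{DRCCP}$$

Here $\mathcal X\subseteq\mathbb R^n$ is compact and convex, and the maps $a_i,b_i$ are affine. The set $\mathcal P_1$ is the type 1−Wasserstein ball of radius $\theta>0$, with unrestricted support, around the empirical distribution of $\widehat\xi^1,\dots,\widehat\xi^N$.

We assume throughout that the problem is feasible and that $k=N\varepsilon$ is an integer with $2\le k<N$. As is customary, the dual norms $\|a_i(x)\|_*$ have a common value $\nu(x)$. We also require all $b_i(x)>0$ wherever $\nu(x)=0$.

Define the slacks $\ell_{ij}(x)=b_i(x)-a_i(x)^\top\widehat\xi^j$ and $d_j(x)=\min_i\ell_{ij}(x)$. Among the numbers $d_j(x)_+$, let $\gamma(x)$ be the $k$th smallest and let $\Psi(x)$ be the sum of the $k$ smallest. By Xie (2021) and Chen et al. (2022), a point $x\in\mathcal X$ is feasible exactly when

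$$\Psi(x)\ge N\theta\,\nu(x).\tag{1}$$

The standard mixed-integer formulation minimizes $c^\top x$ over $x\in\mathcal X$, $\gamma\ge0$, $s,t\in\mathbb R^N$ and $z\in\{0,1\}^N$, subject to

$$N\theta\,\nu(x)\le\textstyle\sum_jt_j-(N-k)\gamma,\tag{2a}$$

$$t_j\le\gamma,\quad t_j\le s_j,\qquad\forall j,\tag{2b}$$

$$0\le s_j\le\ell_{ij}(x)+M_{ij1}(1-z_j),\quad s_j\le M_{ij2}z_j,\qquad\forall i,j,\tag{2c}$$

$$\textstyle\sum_jz_j\ge N-k+1.\tag{2d}$$

This is formulation (10) of Jiang and Xie (2023), henceforth JX, with $t_j=y_j+\gamma$. A feasible $x$ extends to a solution through $\gamma=\gamma(x)$, $s_j=d_j(x)_+$, $t_j=\min\{\gamma,s_j\}$ and $z_j=\mathbb I\{d_j(x)>0\}$.

For fixed $n$, the slacks have polynomially many sign patterns, and each pattern leaves a convex program. Any superpolynomial behavior is therefore caused by the solution method. We ask whether fixing and strengthening can remove it.

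### 1.1. Relevant Literature on Strengthening and Variable Fixing

Song et al. (2014) reduced big-M coefficients by quantile arguments, and Ahmed et al. (2017) convexified the scenarios one at a time. Ho-Nguyen et al. (2022, 2023) transferred inequalities for the Regular Chance Constrained Program (RCCP) to DRCCPs. More recent work on RCCPs includes overlap-based pruning (Lv et al. 2024), geometric presolve (Van Dessel and Glineur 2025), and intersection cuts (Pathy and Rahimian 2026).

The closest work is JX. They give a big-M free version of (2), probe it against an upper bound to obtain optimality cuts, and tighten both the coefficients and the range of $\gamma$. Their theory computes the fraction of variables fixed by a single-scenario test in three regular or type ∞ models. It does not bound the search that remains, and it does not treat type 1, where their computational gains are largest.

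### 1.2. Relevant Literature on Tree Size and Geometric Approximation

Exponential lower bounds for general branch-and-bound trees are known for combinatorial polytopes of growing dimension (Dadush and Tiwari 2020, Dey et al. 2021). Section 5 uses the midpoint argument of Dey et al., and our induction on probing rounds resembles the rank argument of Chvátal et al. (1989). We know of no earlier superpolynomial tree-size bound for (2) with a fixed number of decisions.

Our upper bound adapts the approximation of convex bodies by Dudley (1974), in the nearest-neighbor form of Chan (2006) and Yu et al. (2008). It also uses the normalization of Barequet and Har-Peled (2001) and multidimensional search (Dobkin and Lipton 1976, Megiddo 1984). The new step is to run these constructions inside a branching tree and to pay for their error with the slack of discarded scenarios.

### 1.3. Summary of Contributions

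Fix $n\ge2$ and $\varepsilon$, and put $\alpha=(n-1)/(n+1)$.

(i) We construct single DRCCPs on which branching on scenario variables needs $2^{\Omega(N)}$ leaves after the preprocessing of JX, even with an exact upper bound.

(ii) If the scenarios are convexified again at every node, even jointly in groups of bounded size, $2^{\Omega(N^\alpha)}$ leaves can still be necessary.

(iii) The exponent $\alpha$ is optimal. With convexification at every node, every instance has a tree with $\exp(O(k^\alpha\log k\,\log^n(NI)))$ leaves. For RCCPs and type ∞ DRCCPs, the factor $k^\alpha$ disappears.

(iv) For a single constraint with Gaussian data and $(C\log N/N)^2\le\theta\le\theta_0$, formulation (2) with the coefficients of JX needs $\exp(\Omega(N\sqrt\theta))$ leaves with high probability. This bound allows general disjunctions on $z$, but not probing cuts. Adding $N$ linear inequalities reduces the tree to $O(N^{n+1})$ nodes.

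**Organization.** Section 2 defines the relaxations. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats Gaussian data, and Section 6 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$, and $e_i$ is the $i$th unit vector. The index $i$ is dropped when $I=1$. Hidden constants depend only on the parameters declared fixed.

## 2. Relaxations and Branching Trees

A *node* is a pair of disjoint sets $\mathcal S_0,\mathcal S_1\subseteq[N]$ whose variables $z_j$ are fixed to zero and one, respectively. Branching on a free variable creates two children. A node is *closed* if its relaxation has no point with $c^\top x<v^*$. A tree is closed if all its leaves are. Thus the optimal value is available for pruning from the start.

### 2.1. The Basic Relaxation

For a convex set $P\subseteq\mathcal X$, scenario $j$ defines the disjunction

$$\mathcal D_j(P)=\{(x,0,0):x\in P\}\cup\{(x,s_j,1):x\in P,\ 0\le s_j\le d_j(x)\}.$$

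The *basic relaxation* of a node consists of its fixings, (2a), (2b), (2d), and $(x,s_j,z_j)\in\operatorname{conv}\mathcal D_j(P)$ for all $j$. There are two modes.

- In *root mode*, $P=\mathcal X$. This is the convexification in the big-M free formulation (11) of JX.
- In *node mode*, $P=\{x\in\mathcal X:d_j(x)\ge0,\ \forall j\in\mathcal S_1\}$. This implies (2c) for all coefficients valid on the region of the node.

Constraints (2a) and (2b) give

$$N\theta\,\nu(x)\le\sum_{j\in K}s_j\qquad\text{for every }K\subseteq[N]\text{ with }|K|=k.\tag{3}$$

When all variables are fixed, $s_j\le d_j(x)_+$ for all $j$, so (3) implies (1). Hence $2^N$ leaves always suffice.

### 2.2. The Strengthened Relaxation

Our lower bounds hold for a tighter relaxation. Fix an order $r\ge1$ and an optimal solution $x^*$. Put $\gamma^*=\gamma(x^*)$ and $P^<=\{x\in P:c^\top x<v^*\}$. The set $\mathcal R^0(\mathcal S_0,\mathcal S_1)$ is the basic relaxation with three more requirements.

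(a) The threshold is exact: $\gamma=\gamma^*$.

(b) For each $T\subseteq[N]$ with $1\le|T|\le r$, the vector $(x,s_T,t_T,z_T)$ is a convex combination of vectors that satisfy $(x,s_j,z_j)\in\mathcal D_j(P^<)$ and $t_j\le\min\{\gamma^*,s_j\}$ for all $j\in T$.

(c) The pair $(x,z)$ is a convex combination of pairs in $P^<\times\{0,1\}^N$ that obey the fixings, (2d), and the implications $z_j=1\Rightarrow d_j(x)\ge0$.

Requirement (c) enforces every valid inequality of the underlying RCCP, including mixing and quantile inequalities.

A *probing round* tests every pair of disjoint sets $\mathcal T_0,\mathcal T_1$, of any size. The set $\mathcal R^{p+1}(\mathcal S_0,\mathcal S_1)$ is obtained by adding to $\mathcal R^0(\mathcal S_0,\mathcal S_1)$ all cuts

$$\sum_{j\in\mathcal T_0}z_j+\sum_{j\in\mathcal T_1}(1-z_j)\ge1\qquad\text{with }\mathcal R^p(\mathcal T_0,\mathcal T_1)=\emptyset.\tag{4}$$

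We read the tests of JX in their feasibility form, described in the remark after their Corollary 1. The cuts of their Corollaries 7 and 8 then belong to the first round in root mode with $r=1$.

## 3. Lower Bounds for DRCCPs under Type 1−Wasserstein Ambiguity Set

In an RCCP, a relaxation gains nothing from a scenario that is already satisfied. In (2), it can also overstate the slack of that scenario. Both children of a branching then retain the current point $x$, and our construction exploits this.

THEOREM 1. *Fix $n\ge2$, $\varepsilon\in(0,1)$ and $r\ge1$. There is a constant $\delta>0$ such that, for all large $N$ with $N\varepsilon$ integral, each statement below holds for some DRCCP with $I=1$, a polytope $\mathcal X$, and $\|\cdot\|_*=\|\cdot\|_\infty$.*

*(i) In root mode with order one, for every $p\ge0$, each closed tree for $\mathcal R^p$ has at least $2^{\delta N-4p}$ leaves.*

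*(ii) In node mode with order $r$, for every $p\ge0$, each closed tree for $\mathcal R^p$ has at least $2^{\delta N^\alpha-4rp}$ leaves.*

### 3.1. The Instances

Let $h=\lfloor k/2\rfloor-1$, so that $k-3\le2h\le k-2$. Place $h$ unit vectors on a grid in a small spherical cap around $e_2$, and add their negatives. The resulting vectors $u_1,\dots,u_{2h}$ sum to zero, have first coordinates in $[-1/2,1/2]$, and have mutual distances $\Omega(k^{-1/(n-1)})$.

Let $k^{-2/(n+1)}\le\eta\le1$. If $\|x\|_2\le1$ and $(1+\eta)u_j^\top x>1$, then $u_j$ is within distance $\sqrt{2\eta}$ of $x/\|x\|_2$. Comparing areas on the sphere gives a constant $C_0\ge1$, depending only on $n$, such that

$$\big|\{j:(1+\eta)u_j^\top x>1\}\big|\le\kappa:=C_0k\eta^{(n-1)/2}\qquad\text{whenever }\|x\|_2\le1.\tag{5}$$

Put $\beta=\eta\kappa\ge1$. Take $\mathcal X=\operatorname{conv}\{u_1,\dots,u_{2h},e_1\}$, $c=e_1$, $a(x)=(x,-1)$ and $b(x)=0$. Then $\nu\equiv1$ on $\mathcal X$, and the samples can realize any affine slacks. We choose

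$$\ell_j(x)=\begin{cases}1-(1+\eta)u_j^\top x,&j\le2h,\\ 6\beta(1+x_1),&j=2h+1,\\ 12\beta,&j>2h+1.\end{cases}$$

The indices $j\le2h$ form the *core*. On $\mathcal X$, every slack is at most $12\beta$, and the slacks outside the core are nonnegative. Hence $\gamma(x)\equiv12\beta$ and

$$\Psi(x)=\Psi(0)+6\beta x_1+F(x),\qquad F(x)=\sum_{j\le2h}(-\ell_j(x))_+.$$

Each term of $F$ is at most $\eta$, so (5) gives $0\le F\le\beta$.

Define the radius by $N\theta=\Psi(0)+5\beta$. Condition (1) becomes $6\beta x_1+F(x)\ge5\beta$. Thus $e_1$ is feasible and $v^*\ge2/3$.

### 3.2. A Fractional Point That Survives Branching

Call a node *admissible* if $\mathcal S_0$ lies in the core. Its *width* is the number of fixed core variables. A free core index $j$ is *exposed* if both $u_j$ and $-u_j$ lie in $P$.

The *witness* of an admissible node has $x=0$, $\gamma=12\beta$, and the following coordinates.

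| Index $j$ | $z_j$ | $s_j=t_j$ |
|---|---|---|
| in $\mathcal S_1$, or outside the core | $1$ | $\ell_j(0)$ |
| in $\mathcal S_0$ | $0$ | $0$ |
| free core, not exposed | $1-1/(4r)$ | $1$ |
| free core, exposed | $1-1/(4r)$ | $1+\eta/(4r^2)$ |

LEMMA 1. *Assume node mode, or root mode with $r=1$. If an admissible node has $E$ exposed indices and*

$$\frac{\eta E}{4r^2}\ge|\mathcal S_0|+5\beta,\tag{6}$$

*then its witness belongs to $\mathcal R^0$.*

*Proof.* The right side of (2a) equals $\Psi(0)-|\mathcal S_0|+\eta E/(4r^2)$, so (6) gives (2a). The fixings, (2b), and (a) are immediate. The origin satisfies all scenarios, and every binary vector that equals one outside the core satisfies (2d). This proves (c) and (2d). It remains to prove (b), which also implies the single-scenario hull constraints.

Given $T$, define a random point $y$ as follows.

- For each free core $j\in T$, put mass $1/(4r)$ on each of $\pm u_j/(1+\eta)$.
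- For each exposed $j\in T$, also put mass $1/(4r^2)$ on each of $\pm u_j$.
- Put the remaining mass at the origin.

The first two items use mass at most $1/2+1/(2r)\le1$, and $\mathbb Ey=0$. The origin and the points $\pm u_j/(1+\eta)$ satisfy all scenarios. All atoms have cost at most $1/2$, so $y\in P^<$.

We now attach random scenario coordinates to $y$. For $j\in T\cap\mathcal S_0$, use zeros. For $j\in T$ that lies in $\mathcal S_1$ or outside the core, use $z_j=1$ and $s_j=t_j=\ell_j(y)$. This requires $\ell_j(y)\ge0$, which is automatic outside the core. For a core index in $\mathcal S_1$, it holds in node mode because $y\in P$. It holds when $r=1$ because then $y=0$.

Finally, let $j\in T$ be a free core index. Its slack is negative only at atoms $\pm u_{j'}$, and at no more than one atom of each such pair. It vanishes at $u_j/(1+\eta)$. Therefore

$$\mathbb P\{\ell_j(y)<0\}\le\frac1{4r}\le\mathbb P\{\ell_j(y)\le0\}.$$

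Splitting atoms if necessary, set $z_j=0$ on an event of probability $1/(4r)$ lying between these two events, and set $z_j=1$ elsewhere.

We have $\mathbb E[\ell_j(y)_+]=1+\mathbb E[(-\ell_j(y))_+]$. This is at least one. If $j$ is exposed, it is at least $1+\eta/(4r^2)$, because $\ell_j(u_j)=-\eta$. Take $s_j=t_j=\lambda_j\ell_j(y)_+$, with $\lambda_j\in(0,1]$ chosen to give the mean in the table.

Every realization satisfies the conditions in (b), and the mean is the projection of the witness. □

### 3.3. Proof of Theorem 1

*Proof.* We proceed in three steps.

**Step 1.** We choose $\eta$ and $m$ so that (6) holds at all admissible nodes of width at most $m$.

For part (i), choose a constant $\eta$ with $5C_0\eta^{(n-1)/2}\le1/16$, and let $m=k\eta/16$. In root mode all free core indices are exposed, so $E\ge k/2$ for large $k$. The left side of (6) is then at least $k\eta/8\ge m+5\beta$.

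For part (ii), let $\eta=k^{-2/(n+1)}$. Then $\kappa=C_0k^{1-\alpha}$, $\beta=C_0$ and $k\eta=k^\alpha$. Put

$$m=k^\alpha\min\{1/(8C_0),\ 1/(16r^2)\}.$$

Core indices satisfy $\ell_{j'}(\pm u_j)=\ell_j(\pm u_{j'})$. By (5), fixing one core variable to one therefore prevents at most $2\kappa$ indices from being exposed. Fixing other variables to one does not change $P$. Hence $E\ge k-3-m-2\kappa m\ge k/2$ for large $k$. The left side of (6) is at least $k^\alpha/(8r^2)\ge m+5C_0$, again for large $k$.

**Step 2.** We show by induction on $p$ that the witness lies in $\mathcal R^p$ at every admissible node of width at most $m-4rp$. The case $p=0$ is Lemma 1.

Take an admissible node of width at most $m-4r(p+1)$ and a cut (4). If $\mathcal T_0$ contains an index outside the core, the witness satisfies the cut. Otherwise $(\mathcal T_0,\mathcal T_1)$ is admissible, and the induction hypothesis shows that its width exceeds $m-4rp$. More than $4r$ of its core indices are then free at our node. Each contributes at least $1/(4r)$ to the left side of (4), so the cut holds.

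**Step 3.** Descend a closed tree at random. Toss a fair coin at each core variable, and choose the value one at every other variable. The leaf reached is admissible and closed, so its width exceeds $m-4rp$. Each leaf is thus reached with probability at most $2^{-(m-4rp)}$, and there are at least $2^{m-4rp}$ leaves. □

Two remarks connect Theorem 1 to the rest of Algorithm 3 in JX.

(i) Their coefficients (17) are computed over a value-at-risk (VaR) outer approximation, which requires $N-k$ slacks to be at least $\theta\nu(x)/\varepsilon$. In our instances $\theta/\varepsilon\le12\beta$, so all of $\mathcal X$ meets this requirement. The strengthened rows are therefore implied by the basic relaxation.

(ii) Their bounds (18) on $\gamma$ are implied by (a). Their lower bounds (12) and (16) are at most zero, because the root witness extends to a solution of each. For (16), select the constant scenarios as the VaR scenarios. Adding these bounds as constraints removes no witness.

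## 4. A Nearly Matching Upper Bound

The next result shows that no instance has a larger exponent than the one in Theorem 1(ii).

THEOREM 2. *Fix $n\ge1$. Under the assumptions of Section 1, every DRCCP has a closed tree for the basic relaxation in node mode with at most*

$$\exp\big(O(k^\alpha\log k\,\log^n(NI))\big)$$

*leaves. The hidden constant depends only on $n$.*

At a node, let $W$ be the set of all $x$ with $c^\top x<v^*$ that extend to a point of the relaxation. This set is convex and can only shrink under branching. A subtree *clears* a set $Q$ if $W\cap Q=\emptyset$ at all its leaves. A *cell* is a maximal set on which all $\ell_{ij}$ and all their pairwise differences have constant signs.

To *query* $j$ is to branch on $z_j$ if it is free, and otherwise to read its value. A *scan* queries a list in order and stops at the first value one. A scan of at most $k$ indices has at most $k+1$ outcomes, however many zeros it meets.

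### 4.1. Clearing One Cell

A small number of scans makes all surviving scenarios nearly redundant.

LEMMA 2. *Let $U\subseteq[N]$ with $|U|\le k$, let $f_j\in\{\ell_{1j},\dots,\ell_{Ij}\}$ for $j\in U$, and let $0<\eta\le1$. Starting from any node in node mode, $O(\eta^{-(n-1)/2})$ successive scans of subsets of $U$ lead to nodes with the following property. There is a set $B\subseteq U\cap\mathcal S_1$ with $|B|\le n+1$ such that*

$$f_j\ge-\eta\sum_{b\in B}f_b\quad\text{on }P,\qquad\forall j\in U\setminus\mathcal S_0.\tag{7}$$

*Proof.* The construction is given in Appendix A.1. □

LEMMA 3. *From any node in node mode, any cell can be cleared by a subtree with $(k+1)^{O(k^\alpha)}$ leaves.*

*Proof.* On a cell $Q$, each $d_j$ coincides with one affine function $f_j=\ell_{i(j)j}$. The signs and the order of the $f_j$ are constant on $Q$. Let $K$ index the $k$ smallest, and put $m=\lceil k^\alpha\rceil$.

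**Step 1.** Scan the indices $j\in K$ with $f_j<0$ on $Q$. If a one occurs, then $P\cap Q=\emptyset$ and this branch is finished. Otherwise all these variables are zero.

**Step 2.** Query the other indices of $K$ in nonincreasing order of $f_j$, until $m$ zeros have occurred in this step or the list ends. There are at most $(k+1)^m$ outcomes. Let $U$ be the unqueried part of the list.

If $U$ is empty, then $\sum_{j\in K}s_j\le\Psi(x)$ at every point of the relaxation with $x\in Q$. By (3) and (1), such an $x$ is feasible, so $W\cap Q=\emptyset$.

**Step 3.** Otherwise apply Lemma 2 with $\eta=m/((n+1)k)$. This takes $O((k/m)^{(n-1)/2})=O(k^\alpha)$ scans.

Consider a resulting node and $j\in U\setminus\mathcal S_0$. On $P$, the affine function $g_j=f_j+\eta\sum_{b\in B}f_b$ is nonnegative by (7). It is also at least $f_j$, because $B\subseteq\mathcal S_1$. Thus $s_j\le g_j(x)$ holds on $\mathcal D_j(P)$, and hence on its convex hull.

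Suppose that $x\in W\cap Q$, and let $w=\max_{j\in U}f_j(x)\ge0$. For $j\in U$, we have $s_j\le d_j(x)_++\eta(n+1)w$. For $j\in K\setminus U$, we have $s_j\le d_j(x)_+$. The $m$ zeros of Step 2 have $s_j=0$ although $d_j(x)\ge w$. Summing gives

$$\sum_{j\in K}s_j\le\Psi(x)-mw+k\eta(n+1)w=\Psi(x).$$

So $x$ is feasible, which contradicts $c^\top x<v^*$. Multiplying the numbers of outcomes of the three steps gives the bound. □

### 4.2. Clearing All Cells

Clearing the cells one after another would multiply too many subtree sizes. Convexity of $W$ allows a binary search instead.

LEMMA 4. *Consider any relaxation whose sets $W$ are convex and shrink under branching. If every cell can be cleared from every node with at most $L$ leaves, then there is a closed tree with at most $L^{O(\log^n(NI))}$ leaves.*

*Proof.* In fixed dimension, the signs of $H\ge2$ affine functions at an unknown point can be found by $O(\log H)$ adaptive affine sign tests (Dobkin and Lipton 1976). Indeed, solve each function for the last coordinate where possible. Recursively find the signs of the pairwise differences of these roots, and of the functions that do not involve that coordinate. Then locate the last coordinate among the sorted roots by binary search. In our case, $H=O((NI)^2)$.

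We claim that an affine subspace $A$ of dimension $d$ can be cleared with $O(\log^dH)$ successive cell clearings along each path. If $d=0$, then $A$ lies in one cell.

For $d>0$, simulate the sign procedure on $A$. When it tests a function $g$ that is not constant on $A$, clear $A\cap\{g=0\}$ by induction. At each resulting node, the convex set $W\cap A$ is either empty or lies strictly on one side of $\{g=0\}$. In the first case stop, and in the second answer the test with that side.

Earlier answers remain correct because $W$ shrinks. After $O(\log H)$ tests, $W\cap A$ lies in a single cell, which we clear. This proves the claim, and $A=\mathbb R^n$ gives the lemma. □

*Proof of Theorem 2.* Apply Lemma 4 with the bound of Lemma 3. □

### 4.3. Comparison with RCCPs and Other Wasserstein Types

Under a type ∞−Wasserstein ambiguity set, the big-M constraints are $\theta\nu(x)\le\ell_{ij}(x)+M_{ij}(1-z_j)$ and $\sum_jz_j\ge N-k$. The choice $\theta=0$ gives the RCCP.

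PROPOSITION 1. *For fixed $n$, convex $\mathcal X$, a common norm value $\nu(x)$, and any valid coefficients, the continuous relaxation of this formulation has a closed tree with $\exp(O(\log k\,\log^n(NI)))$ leaves.*

*Proof.* Given a cell $Q$, scan the $k+1$ indices with the smallest slacks $d_j$ on $Q$. A point of $Q\cap\mathcal X$ that is cheaper than the optimum violates more than $k$ scenarios, so it violates all of these. A one therefore clears $Q$, while $k+1$ zeros violate the cardinality constraint. Apply Lemma 4 with $L=k+2$. □

For $1<q<\infty$, the inner approximation (21) of JX is a type 1 problem with radius $\theta\varepsilon^{1-1/q}$. Theorems 1 and 2 therefore apply to that approximation as well.

## 5. Analysis of the Big-M Formulation on Gaussian Data

The instances of Section 3 are designed to resist probing. For formulation (2) itself, exponential trees also arise on ordinary random data.

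### 5.1. A Lower Bound for Individual Instances

In this subsection, the node relaxation is the continuous relaxation of (2). We allow *general trees*. Each node restricts $z$ to a convex set, and the sets of its children cover its binary points.

Let $\mathcal O\subseteq\mathcal X$ be an inexact outer approximation, meaning that it contains the feasible region and a point $x'$ with $c^\top x'<v^*$. Suppose that

$$M_{ij1}\ge\sup_{\mathcal O}(-\ell_{ij}),\qquad M_{ij2}\ge\sup_{\mathcal O}\ell_{ij}.\tag{8}$$

For an optimal $x^*$ and $\gamma^*=\gamma(x^*)>0$, define

$$J=\{j:\ 0<d_j(x^*)\le\gamma^*/4,\ \text{ and }\ M_{ij1},M_{ij2}\ge\gamma^*\text{ for all }i\}.$$

THEOREM 3. *Under (8), every closed general tree has at least $(27/16)^{\lfloor|J|/4\rfloor}$ leaves. This remains true after fixing $\gamma=\gamma^*$ and $z_j=\mathbb I\{d_j(x^*)>0\}$ for all $j\notin J$.*

*Proof.* By discarding indices, we may assume that $|J|=4\rho$ with $\rho\ge1$. Consider the $16^\rho$ binary vectors that take the stated values outside $J$. Each belongs to some leaf. Suppose that two vectors in one leaf differ in more than $2\rho$ positions. Their midpoint $z$ also obeys the restrictions of that leaf.

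Set $x=x^*+\lambda(x'-x^*)$ for small $\lambda>0$, and set $\gamma=\gamma^*$. Let $s_j=t_j$ equal $0$, $\gamma^*/2$, or $\min\{\gamma^*,d_j(x)\}$ when $z_j$ is $0$, $1/2$, or $1$, respectively.

For small $\lambda$, we have $d_j(x)>0$ whenever $z_j>0$. Constraints (2b) and (2c) then follow from (8) and the definition of $J$. Constraint (2d) holds because $z_j<1$ implies $d_j(x^*)_+<\gamma^*$, which is true for at most $k-1$ indices.

For (2a), first take $\lambda=0$ and compare with the feasible values $t_j=\min\{\gamma^*,d_j(x^*)_+\}$. More than $2\rho$ coordinates gain at least $\gamma^*/4$, and fewer than $2\rho$ lose at most $\gamma^*/4$. So (2a) is strict, and it persists for small $\lambda>0$. Since $c^\top x<v^*$, the leaf is not closed.

The vectors in each leaf therefore have Hamming diameter at most $2\rho$. Kleitman (1966) proved that a subset of $\{0,1\}^D$ with diameter at most $2\rho<D$ has at most $\sum_{i\le\rho}\binom Di$ elements. For $D=4\rho$, the entropy bound makes this at most $(256/27)^\rho$. Dividing $16^\rho$ by this number proves the claim. □

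The coefficients (17) of JX satisfy (8) whenever $J\ne\emptyset$ and $\min_{\mathcal X}c^\top x<v^*$. In that case $\gamma^*>\Psi(x^*)/k\ge\theta\nu(x^*)/\varepsilon$. The VaR approximation thus contains a neighborhood of $x^*$ in $\mathcal X$, and with it a cheaper point.

COROLLARY 1. *Fix $n\ge2$, $\varepsilon\in(0,1/2)$ and $c\ne0$, and let $\tau$ be the standard normal $(1-\varepsilon)$-quantile. Consider the constraint $\tilde\xi^\top x\le1$ with the Euclidean norm and independent standard Gaussian samples. Suppose that $\mathcal X$ contains the ball of radius $2/\tau$ around the origin. There are constants $C,\delta,\theta_0>0$ such that, if*

$$(C\log N/N)^2\le\theta\le\theta_0,$$

*then with probability $1-o(1)$, for all coefficients satisfying (8), every closed general tree has at least $\exp(\delta N\sqrt\theta)$ leaves.*

*Proof.* The required estimate of $|J|$ is given in Appendix A.2. □

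### 5.2. One Inequality per Scenario Removes the Obstruction

All our lower bounds use the freedom to set $z_j=0$ for a satisfied scenario. When $I=1$, the inequalities

$$s_j\ge\ell_j(x),\qquad\forall j\in[N],\tag{9}$$

remove this freedom wherever the slack is positive. They are familiar from formulations of rectified linear units (Fischetti and Jo 2018), and are close in spirit to the overlap removal of Lv et al. (2024).

PROPOSITION 2. *Fix $n$, let $I=1$, and assume (8). Suppose that at most $n$ slacks vanish at any point of $\mathcal X$. Adding (9) to (2) preserves the feasible decisions $x$. Afterwards, every variable branching tree that branches only at nodes with nonempty relaxation has $O(N^{n+1})$ nodes.*

*Proof.* The extension of a feasible $x$ given in Section 1 satisfies (9).

At an internal node, some $x\in\mathcal X$ has $\ell_j(x)\ge0$ on $\mathcal S_1$ and, by (9), $\ell_j(x)\le0$ on $\mathcal S_0$. Complete the fixings to a binary vector that is consistent with these weak signs at $x$. The slacks have $O(N^n)$ sign patterns, and each pattern allows at most $2^n$ such vectors. Every internal node lies on the path of one of these vectors, and each path has at most $N$ internal nodes. □

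Gaussian samples meet the position assumption almost surely. For fixed $\theta\in(0,\theta_0]$, Corollary 1 and Proposition 2 thus give an exponential separation between two formulations that differ only by (9).

## 6. Conclusion

For single type 1 DRCCPs with fixed risk level and fixed dimension $n\ge2$, root preprocessing of the kind in Section 2 leaves a worst-case tree size of $2^{\Theta(N)}$. Convexifying at every node lowers the power of $N$ in the exponent to $(n-1)/(n+1)$. Bounded-order scenario hulls, RCCP inequalities, and a fixed number of probing rounds cannot lower that power further.

A factor $O(\log^{n+1}N)$ remains between the logarithms of our two bounds in node mode. The lower bounds do not cover branching on $x$, dominance reductions such as (9), or cuts derived from (2a) other than by probing. We have not tested (9) computationally.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

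*Proof.* Identify affine functions with their coefficient vectors in $\mathbb R^{n+1}$. At any node, call the indices in $U\setminus\mathcal S_0$, and their vectors, *survivors*.

**Step 1.** We find a basis among variables fixed to one. Suppose that $b_1,\dots,b_{l-1}$ have been chosen, and let $V_{l-1}$ be the span of their vectors. Scan the survivors outside $V_{l-1}$ in nonincreasing distance from $V_{l-1}$. If a one occurs, call its index $b_l$. Otherwise stop.

This produces $B=\{b_1,\dots,b_D\}$ with $D\le n+1$. Every survivor $f$ then has a unique expansion $f=\sum_l\lambda_lf_{b_l}$.

Let $o_1,\dots,o_D$ be the Gram–Schmidt orthonormal basis. By the scanning order, every final survivor $f$, including the basis vectors, satisfies

$$|\langle f,o_l\rangle|\le\operatorname{dist}(f,V_{l-1})\le\langle f_{b_l},o_l\rangle.$$

Taking the inner product of the expansion with $o_l$ gives $|\lambda_l|\le1+\sum_{l'>l}|\lambda_{l'}|$. Hence $\|\lambda\|_\infty\le2^n$.

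**Step 2.** We approximate the directions of the survivors. Zero vectors satisfy (7) trivially. Represent every other survivor by $\lambda/\|\lambda\|_\infty$, and assign it to one facet of $[-1,1]^D$ containing this point. Treat each facet separately, embedding it isometrically in $[-1,1]^n$.

Put $\zeta=2^{-n}\eta$. Take a $\sqrt\zeta$-net of the sphere of radius $\sqrt n+1$ around the origin of $\mathbb R^n$. It can be chosen with $O(\eta^{-(n-1)/2})$ points. For each net point, scan the survivors of the facet in nondecreasing distance from that point. Let $A$ be the set of representatives found to have value one.

Let $y$ represent a final survivor of this facet. Every scan found a point of $A$ at least as close to its net point as $y$ is. Suppose that $\Delta=\operatorname{dist}(y,\operatorname{conv}A)>0$. Choose a unit vector $u$ with $u^\top(y-a)\ge\Delta$ for all $a\in A$.

The ray from $y$ in direction $u$ meets the sphere at $y+\sigma u$ with $\sigma\ge1$. Some net point equals $y+\sigma u+e$ with $\|e\|_2\le\sqrt\zeta$. Let $a\in A$ be the point found by its scan, and put $v=a-y$. Expanding $\|v-\sigma u-e\|_2^2\le\|\sigma u+e\|_2^2$ yields

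$$2\sigma\Delta\le2\|v\|_2\sqrt\zeta-\|v\|_2^2\le\zeta.$$

Thus $\Delta\le\zeta$.

**Step 3.** Undo the normalization. Every survivor can be written as

$$f_j=g+\sum_{b\in B}\mu_bf_b,\qquad|\mu_b|\le2^n\zeta=\eta,$$

where $g$ is a nonnegative combination of functions indexed by $U\cap\mathcal S_1$. Both $g$ and the $f_b$ are nonnegative on $P$, which proves (7). There are at most $2(n+1)$ facets, so the total number of scans is $O(\eta^{-(n-1)/2})$. □

### A.2. Proof of Corollary 1

*Proof.* For a unit vector $u$, let $q(u)$ be the $k$th largest of the numbers $u^\top\widehat\xi^j$. We use the Vapnik–Chervonenkis uniform law and its relative deviation form (see Boucheron et al. 2005). For a constant $C_1$, they give the following with probability $1-o(1)$.

- For all unit $u$, we have $q(u)\in[\tau/2,3\tau/2]$.
- Every intersection of at most three halfspaces, of Gaussian measure $\pi$, contains between $N\pi/2-C_1\log N$ and $2N\pi+C_1\log N$ samples.

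Assume both properties. For $\sigma>0$, condition (1) says that $u/\sigma\in\mathcal X$ is feasible exactly when $\psi_u(\sigma)\ge N\theta$. Here $\psi_u(\sigma)$ is the sum of $(\sigma-u^\top\widehat\xi^j)_+$ over the $k$ largest projections.

The samples with projections in $(3\tau/2,7\tau/4]$ show that $\psi_u(2\tau)\ge N\theta_0$ for a constant $\theta_0>0$. Since $\psi_u$ is nondecreasing, the ball of radius $1/(2\tau)$ is feasible, and $v^*<0$.

Write $x^*=u/\sigma$. Feasibility gives $\sigma>q(u)$, and optimality gives $\sigma\le2\tau$. With $g=\sigma-q(u)$, we have $\gamma^*=g/\sigma\le1$ and

$$N\theta\le\psi_u(\sigma)\le g\,(Ng+C_1\log N).$$

If $N\sqrt\theta\ge C_1\log N$, this forces $g\ge\sqrt\theta/2$.

Choose a unit vector $u'$ orthogonal to $u$, and consider the samples with

$$\sigma-g/4\le u^\top\widehat\xi^j<\sigma,\qquad u'^\top\widehat\xi^j\ge4\tau.$$

This region has Gaussian measure $\Omega(g)$. For a large enough constant $C$, it contains $\Omega(N\sqrt\theta)$ samples.

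Each such sample has $0<\ell_j(x^*)\le\gamma^*/4$. Both $0$ and $u'/(2\tau)$ are feasible, with $\ell_j(0)=1$ and $\ell_j(u'/(2\tau))\le-1$. Hence (8) gives $M_{j1},M_{j2}\ge1\ge\gamma^*$. Therefore $|J|=\Omega(N\sqrt\theta)$, and Theorem 3 applies. □
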